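# Lookahead in convex minimum cost flow problems on infinite networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The planning horizon method solves a flow problem on the first $n$ layers of an infinite network and lets an artificial node absorb the imbalance. Its values converge for each instance. We ask how large $n$ must be when the later supplies and costs are unknown. We consider convex, nondecreasing, summable costs, and assume that some feasible flow stays a fraction $\epsilon$ of capacity away from both bounds on every arc. We prove that convergence is uniform over such instances, for every $\epsilon$ and every summable cost budget, exactly when the network has no bottleneck at infinity. For capacities bounded away from zero, this means that the network has one end or has no isolated end of finite capacity. In that case, the first $r$ layers of any sufficiently long truncated flow extend exactly to a feasible infinite flow. We bound the required horizon by isoperimetry. On every unit-capacity Cayley graph without two ends, a horizon of order $r^2/\epsilon$ suffices, and discounted problems have error $O(\exp(-c\sqrt{\epsilon n}))$. Both orders are attained on one such graph. On $\mathbb Z^d$ with $d\ge2$, the sharp horizon is of order $r/\epsilon$. We also treat time-expanded networks and hypernetworks.

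## 1 Introduction

Nourollahi and Ghate [13] developed duality for convex minimum cost flow problems on countably infinite networks. Following Sharkey and Romeijn [18], they arranged the nodes in finite layers. They then kept the first $n$ layers and merged the rest into one artificial node. Their zero duality gap theorem rests on the convergence of the truncated optimal values $V_n$ to the optimal value $V$. That convergence comes from compactness and carries no error bound.

The truncation discards two things. One is the cost of distant arcs, which is small by assumption. The other is the set of distant balance constraints, since the artificial node accepts flow that the real network may be unable to carry. For example, take a doubly infinite directed path with unit capacities. Any two feasible flows differ by a constant. One lightly loaded arc, however remote, therefore limits how far the flow at the origin can be lowered.

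This suggests the following question. *On which networks can the artificial node be trusted, and how far away must it be placed?*

Convergence of finite-dimensional approximations is classical [2, 17], and the duality theory of [13] has been extended to monotropic programs [6]. Those convergence theorems concern a fixed instance. Convergent algorithms are known for uncapacitated acyclic pure-supply networks [16], and computable error bounds for a class of networks that includes deterministic dynamic programs [15]. The difficulty above is absent from uncapacitated pure-supply problems, because excess flow can always be pushed forward. In control theory, Gilbert and Tan [7] showed that finitely many steps determine infinite-horizon admissibility for suitable stable, time-invariant linear systems. Our networks need not be stationary or have bounded width.

A second line of work concerns locality. Rebeschini and Tatikonda [14] proved exponential decay of sensitivity on expanders, for uncapacitated flows with smooth, strongly convex costs. Csóka and Pongrácz [5] computed approximately maximum flows by local rules. Gournay [8] characterized the vanishing of reduced $\ell^p$-cohomology, for $1<p<\infty$, by the condition that transport through infinity is never cheaper. The duality between gradients and circulations used there also appears below, with $p=1$. We are not aware of an earlier characterization of the networks that admit a uniform horizon, or of sharp bounds on its length.

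### 1.1 Contributions and paper organization

Section 2 states the problem and the slack assumption that we make throughout. Section 3 allows arbitrary positive capacities. It shows that truncations converge uniformly exactly when the network has no *bottleneck* (Theorem 3.3). If it has one, then for small enough slack there is an instance whose value no finite amount of data can determine to within a fixed tolerance.

Sections 4 to 7 assume capacities of at least 1. Without a bottleneck, the distant balance constraints then have no effect at all on the first $r$ layers (Theorem 4.4). Section 5 bounds the horizon at which this occurs (Theorem 5.2). Section 6 applies the bound to all Cayley graphs and gives matching lower bounds on lattices and on a lamplighter product (Theorems 6.1 and 6.3). In particular, geometric discounting need not give geometric convergence, even on a homogeneous one-ended network with slack. Section 7 treats time-expanded networks, and Section 8 determines what survives in hypernetworks.

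The proofs use Hoffman's circulation theorem [10] and a version of the region-growing argument of Leighton and Rao [11]. Section 6 also uses three published results on groups, which are stated there.

## 2 Problem formulation

Let $\mathcal G=(\mathcal N,\mathcal A)$ be a countably infinite directed network with finite degrees, no loops, and capacities $0<u_e<\infty$. Paths and connectivity ignore arc directions, and $\mathcal G$ is assumed connected. We write $\#$ for cardinality. For $S\subseteq\mathcal N$, let $\partial S$ be the set of arcs with exactly one endpoint in $S$, and let $u(\partial S)$ be their total capacity.

Fix a partition of $\mathcal N$ into finite nonempty layers $L_0,L_1,\dots$ such that every arc joins equal or consecutive layers. Put $B_n\triangleq L_0\cup\dots\cup L_n$ and $U_n\triangleq u(\partial B_n)$. Let $\mathcal A_n$ be the set of arcs with an endpoint in $B_n$, with $\mathcal A_{-1}\triangleq\emptyset$.

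Let $(\operatorname{div}x)_i$ denote outflow minus inflow at node $i$, and let $\mathcal U\triangleq\prod_e[0,u_e]$. As in [13], each cost $c_e:[0,u_e]\to\mathbb R$ is continuous, convex and nondecreasing, with $c_e(0)=0$ and $\sum_e c_e(u_e)<\infty$. Write $C(x)\triangleq\sum_e c_e(x_e)$. Given supplies $b$, define

$$F\triangleq\{x\in\mathcal U:\operatorname{div}x=b\},\qquad F_n\triangleq\{x\in\mathcal U:\operatorname{div}x=b\text{ on }B_n\},$$

$$V\triangleq\min_F C,\qquad V_n\triangleq\min_{F_n}C .$$

This $V_n$ is the truncated value of [13]. Indeed, arcs outside $\mathcal A_n$ can be left empty, and the constraint at the artificial node follows from the others. In the product topology, $C$ is continuous and the compact sets $F_n$ decrease to $F$. Hence $V_n\uparrow V$ whenever $F\neq\emptyset$.

We now describe the data that the decision maker regards as possible.

**Slack.** For $0<\epsilon\le1/2$, the supplies have *slack $\epsilon$* if $b=\operatorname{div}w$ for some $w\in\mathcal U_\epsilon\triangleq\prod_e[\epsilon u_e,(1-\epsilon)u_e]$. The flow $w$ need not be known. Theorem 6.3 shows that uniform convergence fails even on $\mathbb Z^2$ without a lower bound on the slack.

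**Budget.** A *budget* is a summable sequence $\gamma=(\gamma_r)_{r\ge0}$ of positive numbers. Costs *obey* $\gamma$ if

$$\sum_{e\in\mathcal A_r\setminus\mathcal A_{r-1}}c_e(u_e)\le\gamma_r\quad\text{for all }r.$$

The worst-case truncation error $E_n(\epsilon,\gamma)$ is the supremum of $V-V_n$ over supplies with slack $\epsilon$ and costs that obey $\gamma$. For the discounted budget $\gamma_r=\lambda^r$, with $0<\lambda<1$, we write $E_n(\epsilon,\lambda)$.

We next put the dual problem in a convenient form. For node prices $y$, let $(\nabla y)_{ij}\triangleq y_i-y_j$. Let $\ell_1(u)$ be the space of arc sequences $q$ with $\|q\|\triangleq\sum_e u_e|q_e|<\infty$. Let $Q$ be the closure in $\ell_1(u)$ of $\{\nabla y: y\text{ has finite support}\}$. For $b=\operatorname{div}w$ with $w\in\mathcal U_\epsilon$, define

$$g_e(t)\triangleq\max_{0\le s\le u_e}\big(st-c_e(s)\big),\qquad \Phi(q)\triangleq\sum_e\big(w_eq_e-g_e(q_e)\big).$$

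**Lemma 2.1.** *The function $\Phi$ is 1-Lipschitz on $\ell_1(u)$, and*

$$w_et-g_e(t)\le c_e(u_e)-\epsilon u_e|t|\quad\text{for all }e\text{ and }t. \tag{1}$$

*Moreover, $V_n=\sup\{\Phi(\nabla y):y=0\text{ off }B_n\}$ and $V=\sup_Q\Phi$.*

*Proof.* We have $w_et-g_e(t)=\min_s\big(c_e(s)+(w_e-s)t\big)$. This vanishes at $t=0$ and is $u_e$-Lipschitz in $t$. Taking $s=u_e$ for $t\geq0$ and $s=0$ for $t<0$ gives (1).

For finitely supported $y$, the same identity shows that $\Phi(\nabla y)$ is the minimum over $\mathcal U$ of the Lagrangian $C(x)+\sum_iy_i(b-\operatorname{div}x)_i$. The finite-dimensional minimax theorem gives the formula for $V_n$. The formula for $V$ follows from $V_n\uparrow V$ and the continuity of $\Phi$. □

## 3 Uniform value convergence

A *circulation* is an arc sequence $z$ with $\operatorname{div}z=0$ and $|z_e|\le u_e$ for all $e$. Write $\langle z,q\rangle\triangleq\sum_ez_eq_e$. The circulations form the unit ball of the annihilator of $Q$. The Hahn–Banach theorem therefore gives

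$$\operatorname{dist}(q,Q)=\max\{\langle z,q\rangle:z\text{ is a circulation}\}. \tag{2}$$

If $u(\partial S)<\infty$, then $\langle z,\nabla1_S\rangle$ is the net flux of $z$ out of $S$.

**Definition 3.1 (Bottleneck).** A set $S\subseteq\mathcal N$ is *narrow* if there are finite sets $S_k$ such that $1_{S_k}\to1_S$ componentwise and $\sup_ku(\partial S_k)<\infty$. By Fatou's lemma, $u(\partial S)$ is then finite. A *bottleneck* is a narrow set out of which some circulation has nonzero net flux.

Thus a bottleneck is a region through which flow can pass to infinity, but only at a bounded rate. We call $Q$ *boundedly closed* if it contains the limit of every norm-bounded, componentwise convergent sequence in $Q$.

**Lemma 3.2.** *The network has no bottleneck if and only if $Q$ is boundedly closed.*

*Proof.* If $S$ is a bottleneck, the bounded sequence $\nabla1_{S_k}$ in $Q$ converges componentwise to $\nabla1_S$. This limit is not in $Q$, by (2).

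Now suppose there is no bottleneck, and let a bounded sequence in $Q$ converge componentwise to $q$. Then $\|q\|<\infty$. We may assume that the sequence is $\nabla y^k$ with each $y^k$ finitely supported. Subtract a constant from each $y^k$ so that it vanishes at a fixed node. By connectivity, $y^k$ then converges componentwise to some $y$ with $\nabla y=q$.

We have $\|\nabla y^k\|=\int u(\partial\{y^k>t\})\,dt$. Fatou's lemma shows that $\liminf_ku(\partial\{y^k>t\})<\infty$ for almost every $t$. Fix such a $t$ that is not a value of $y$. The sets $\{y^k>t\}$ converge to $\{y>t\}$, and each is finite or cofinite. Passing to a subsequence shows that $\{y>t\}$ or its complement is narrow. For every circulation $z$, Fubini's theorem now gives

$$\langle z,q\rangle=\int\langle z,\nabla1_{\{y>t\}}\rangle\,dt=0 .$$

Hence $q\in Q$ by (2). □

**Theorem 3.3 (Uniform value convergence).**

*(a) If $\mathcal G$ has no bottleneck, then $E_n(\epsilon,\gamma)\to0$ for every $\epsilon$ and every budget $\gamma$.*

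*(b) Suppose $\mathcal G$ has a bottleneck. Then there is an $\epsilon>0$ with the following property. For every budget $\gamma$ there are $\delta>0$, supplies $b$ with slack $\epsilon$, and linear costs that obey $\gamma$ and vanish outside a finite set, such that for every $n$ some supplies $b'$ with slack $\epsilon$ satisfy*

$$b'=b\text{ on }B_n,\qquad V(b')\ge V(b)+\delta .$$

*In particular, $E_n(\epsilon,\gamma)\ge\delta$ for all $n$.*

*Proof.* (a) Suppose not. Since $E_n$ is nonincreasing, there is a $\delta>0$ such that for each $n$ some instance $(w^n,c^n)$ has error greater than $\delta$ at horizon $n$. Let $v_n\ge0$ be its truncated value, and let $g^n,\Phi^n$ be its dual data. By Lemma 2.1, choose $q^n\in Q$ with $\Phi^n(q^n)\ge v_n+\delta$. Inequality (1) gives $\epsilon\|q^n\|\le\sum_r\gamma_r$.

Each $g_e^n$ is convex, is $u_e$-Lipschitz, and vanishes on $(-\infty,0]$. Pass to a subsequence along which $w^n\to w$ and $q^n\to q$ componentwise, and $g_e^n\to g_e$ locally uniformly for every $e$. By Lemma 3.2, $q\in Q$.

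Put $c_e(s)\triangleq\sup_t(st-g_e(t))$ on $[0,u_e]$. Then $c_e(0)=0$ and $0\le c_e\le\liminf_n c_e^n$. A finite, lower semicontinuous convex function on a compact interval is continuous. So the $c_e$ are admissible costs that obey $\gamma$, and their conjugates are the $g_e$. Let $V$ and $\Phi$ refer to the instance $(w,c)$.

For each $r$, the terms of $\Phi^n(q^n)$ indexed by $\mathcal A_r\setminus\mathcal A_{r-1}$ converge, and their sum is at most $\gamma_r$ by (1). Fatou's lemma gives

$$\limsup_n\Phi^n(q^n)\le\Phi(q)\le V .$$

On the other hand, fix a finitely supported $y$. For large $n$ we have $v_n\ge\Phi^n(\nabla y)$, and $\Phi^n(\nabla y)\to\Phi(\nabla y)$. Taking the supremum over $y$ gives $\liminf_n v_n\ge V$. Thus $V\ge V+\delta$, a contradiction.

(b) By Lemma 3.2, a bounded sequence $q^k\in Q$ converges componentwise to some $q\in\ell_1(u)\setminus Q$. Let $\eta=1/40$. Rescale the sequence, subtract a fixed member of $Q$, and change signs if necessary. We may then assume that

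$$\operatorname{dist}(q,Q)=1,\qquad\|q\|\le1+\eta,\qquad\langle u,q\rangle\ge0 .$$

Let $M\ge1$ bound the norms $\|q^k\|$, and put $\epsilon=\eta/M$. By (2), choose a circulation $z$ with $\langle z,q\rangle=1$. Choose $r$ with $\sum_{e\notin\mathcal A_r}u_e|q_e|\le\eta$.

Let $c_e(s)=q_e^+s$ on $\mathcal A_r$, and let $c_e=0$ elsewhere. Put $w=u/2+z/4$ and $b=\operatorname{div}w$. The flow $(u-z)/2$ is feasible, so

$$V(b)\le\tfrac12\sum_e\big(u_e|q_e|-z_eq_e\big)\le\eta/2 .$$

Fix $n\ge r$, which suffices. Define $w^k=w$ on $\mathcal A_n$. For $e\notin\mathcal A_n$, let $w_e^k=(1-\epsilon)u_e$ if $q_e^k>0$, and $w^k_e=\epsilon u_e$ otherwise. Then $b^k\triangleq\operatorname{div}w^k$ has slack $\epsilon$ and equals $b$ on $B_n$.

Evaluate the dual function of this instance at $q^k$. Each arc outside $\mathcal A_n$ contributes $-\epsilon u_e|q_e^k|$, for a total of at least $-\eta$. As $k\to\infty$, an arc of $\mathcal A_r$ contributes $w_eq_e$ in the limit. An arc of $\mathcal A_n\setminus\mathcal A_r$ contributes at least $-u_e|q_e|$ in the limit. Lemma 2.1 yields

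$$\liminf_kV(b^k)\ge\langle w,q\rangle-3\eta\ge\tfrac14-3\eta .$$

Hence $V(b^k)\ge V(b)+1/8$ for large $k$. Multiplying the costs by a small constant makes them obey $\gamma$. The last claim holds because $V_n(b')=V_n(b)\le V(b)$. □

Part (b) limits every method that reads finitely many layers, since no such method can distinguish $b$ from all the $b'$.

When capacities are bounded below, bottlenecks have a topological description. An *end* is a class of one-way infinite paths, called rays, whose tails no finite set of arcs separates. A set with finite boundary *contains* an end if it contains tails of that end's rays. By König's lemma, such a set is infinite exactly when it contains an end.

An end is *isolated* if some set with finite boundary contains it and no other end. It has *finite capacity* if there is an $M$ such that, for every $n$, it is contained in a set $T_n\subseteq\mathcal N\setminus B_n$ with $u(\partial T_n)\le M$.

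**Proposition 3.4.** *Suppose all capacities are at least 1. The following are equivalent:*

1. *$\mathcal G$ has a bottleneck;*
2. *some narrow set is neither finite nor cofinite;*
3. *$\mathcal G$ has at least two ends, one of which is isolated and has finite capacity.*

*Proof.* Finite and cofinite sets have zero flux, so 1 implies 2.

Let $S$ be as in 2, with approximating sets $S_k$. Its boundary is finite, so $S$ and its complement each contain a ray. Join these rays to form a doubly infinite path. A unit flow along this path has flux $\pm1$ out of $S$, which proves 1.

If $S$ contains $p$ ends, then it contains $p$ disjoint rays. For large $k$, each of them starts in $S_k$ and leaves it, so $p\le\sup_ku(\partial S_k)$. Thus $S$ contains finitely many ends, and each is isolated. The sets $S\setminus S_k$ show that these ends have finite capacity. This proves 3.

Finally, assume 3. Let $S$ isolate the given end, and let $T_n$ be as above. Each set $S\setminus T_n$ has finite boundary and contains no end, so it is finite. These sets converge to $S$, and their boundary capacities are at most $u(\partial S)+M$. Both $S$ and its complement contain an end, which proves 2. □

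The lower bound on capacities is needed. A one-way ladder has one end, but if its rails have unit capacities and its rungs have summable capacities, then either rail is a bottleneck.

## 4 Finite lookahead

**Definition 4.1 (Horizon).** Let $H(r,\epsilon)$ be the least $n\ge r$ such that, for all supplies with slack $\epsilon$, every $x\in F_n$ agrees on $\mathcal A_r$ with a member of $F$. If there is no such $n$, put $H(r,\epsilon)=\infty$.

The horizon does not depend on the costs. It is nondecreasing in $r$ and nonincreasing in $\epsilon$.

**Lemma 4.2.** *If the supplies have slack $\epsilon$ and $n\ge H(r,\epsilon)$, then*

$$0\le V-V_n\le\sum_{e\notin\mathcal A_r}c_e(u_e).$$

*Proof.* Take a minimizer over $F_n$ and a member of $F$ that agrees with it on $\mathcal A_r$. The latter costs at most $V_n$ on $\mathcal A_r$, and at most the stated sum elsewhere. □

We next describe the sets that obstruct extension. Fix $r$ and a finite set $S\subseteq\mathcal N\setminus B_r$. For $m\ge r$, define

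- $a_m$, the capacity of the arcs between $S\setminus B_m$ and $B_r\cup(S\cap B_m)$;
- $p_m$, the capacity of the arcs between $S\setminus B_m$ and $\mathcal N\setminus(S\cup B_r)$.

Informally, $a_m$ is the cross-section of $S$ after layer $m$, and $p_m$ is its remaining outer surface. Note that $a_r\le U_r$ and $u(\partial S)=a_r+p_r$.

**Lemma 4.3.** *If $r\le n<H(r,\epsilon)$, there is a finite set $S\subseteq\mathcal N\setminus B_r$ such that*

*(a) $\epsilon p_m<a_m$ for $r\le m\le n$;*

*(b) each of $L_{r+1},\dots,L_{n+1}$ meets both $S$ and its complement.*

*Proof.* Choose $w\in\mathcal U_\epsilon$ and a flow $x\in F_n$ whose restriction to $\mathcal A_r$ does not extend to a member of $F$. Put $z=x-w$, so that $\operatorname{div}z=0$ on $B_n$. For $i\notin B_r$, let $\beta_i$ be the net amount that $z$ carries into $i$ along $\partial B_r$. Then $\beta$ is supported on $L_{r+1}$ and sums to zero. Write $\beta(T)=\sum_{i\in T}\beta_i$.

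Let $\mathcal G'$ be the network obtained by deleting $B_r$. An extension of $x$ amounts to an arc sequence $z'$ on $\mathcal G'$ with divergence $\beta$ and $-w\le z'\le u-w$. For a finite node set $T$ of $\mathcal G'$, let

$$\rho^+(T)\triangleq\sum_{e\text{ leaves }T}(u_e-w_e)+\sum_{e\text{ enters }T}w_e ,$$

where only arcs of $\mathcal G'$ are counted. Define $\rho^-(T)$ by exchanging $w$ and $u-w$.

Merge the nodes outside $B_m$, for some $m>r$. By Hoffman's theorem [10], the resulting finite problem is feasible if and only if

$$-\rho^-(T)\le\beta(T)\le\rho^+(T) \tag{3}$$

for all $T\subseteq B_m\setminus B_r$. If (3) held for every finite $T$, compactness would give an extension. So (3) fails for some finite set. It holds for every $T\subseteq B_n\setminus B_r$, because $z$ has divergence $\beta$ in $\mathcal G'$ on those nodes.

Replacing $(w,x)$ by $(u-w,u-x)$ exchanges the two inequalities in (3). We may therefore choose an inclusion-minimal finite set $S$ with $\beta(S)>\rho^+(S)$. This set is not contained in $B_n$.

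For $m=r$, claim (a) follows from $\epsilon p_r\le\rho^+(S)<\beta(S)\le a_r$. For $r<m\le n$, the set $S\cap B_m$ is a proper subset of $S$ with the same value of $\beta$. Minimality gives

$$\rho^+(S)<\beta(S)\le\rho^+(S\cap B_m)\le\rho^+(S)-\epsilon p_m+a_m .$$

This proves (a). In particular, $a_m>0$ for $r\le m\le n$, so $S$ meets $L_{r+1},\dots,L_{n+1}$.

Suppose that $L_m\subseteq S$ for some $m$ with $r<m\le n+1$. Let $T=B_m\setminus(B_r\cup S)$. Then $T\subseteq B_n$ and $\beta(T)=-\beta(S)$. Every arc of $\mathcal G'$ with exactly one endpoint in $T$ has its other endpoint in $S$. Hence $\rho^-(T)\le\rho^+(S)$. Applying (3) to $T$ gives $\beta(S)\le\rho^+(S)$, a contradiction. This proves (b). □

**Theorem 4.4 (Finite lookahead).** *Suppose all capacities are at least 1. Then $H(r,\epsilon)<\infty$ for all $r$ and $\epsilon$ if and only if $\mathcal G$ has one end or has no isolated end of finite capacity.*

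*Proof.* By Proposition 3.4, the stated condition says that there is no bottleneck. If there is one, take the instance in Theorem 3.3(b), and choose $r$ so that its costs vanish outside $\mathcal A_r$. Lemma 4.2 forces $H(r,\epsilon)=\infty$.

Conversely, suppose $H(r,\epsilon)=\infty$. For each $n\ge r$, Lemma 4.3 gives a finite set $S_n$ with $u(\partial S_n)\le U_r(1+1/\epsilon)$. A subsequence converges componentwise to a narrow set $S$. Layers are finite, so Lemma 4.3(b) shows that every layer beyond $B_r$ meets both $S$ and its complement. By Proposition 3.4, there is a bottleneck. □

**Corollary 4.5.** *Suppose the supplies have slack $\epsilon$, the costs vanish outside $\mathcal A_r$, and $n=H(r,\epsilon)<\infty$. Then $V_n=V$, and the dual problem of [13] has an optimal solution supported on $B_n$.*

*Proof.* The first claim follows from Lemma 4.2. On prices supported in $B_n$, the function $\|\nabla y\|$ is a norm. By (1), $\Phi(\nabla y)$ attains its supremum $V_n=V$ there. Weak duality shows that the maximizer is optimal. □

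## 5 An isoperimetric bound on the horizon

Assume that all capacities are at least 1. For a finite node set $T$, let $\operatorname{vol}(T)$ be the sum, over $i\in T$, of the capacities of the arcs at $i$. For $\alpha\ge1$, define

$$R(\alpha)\triangleq\max\left\{1,\ \sup_{T\text{ finite}}\frac{\alpha\operatorname{vol}(T)}{\max\{\alpha,u(\partial T)\}^2}\right\}.$$

Roughly, this is the largest volume-to-boundary ratio of a set with boundary capacity $\alpha$. On $\mathbb Z^d$ with $d\geq2$, it is of order $\alpha^{1/(d-1)}$. It can be infinite, in which case the bounds in this section are vacuous.

**Lemma 5.1.** *Let $S\subseteq\mathcal N\setminus B_r$ be finite, and let $m\ge r$ and $\alpha\ge1$. Then*

$$\#\{j\ge m:a_j\ge\alpha\}\le18\,\frac{R(\alpha)}{\alpha}\,(\alpha+a_m+p_m).$$

*Proof.* Let $J$ be the finite set being counted, and put $\kappa=R(\alpha)/\alpha$. We may assume that $J\neq\emptyset$ and $\kappa<\infty$. Put $a_\infty=p_\infty=0$ and $B_\infty=\mathcal N$. For $r\le j<j'\le\infty$, the set $T=S\cap(B_{j'}\setminus B_j)$ satisfies

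$$u(\partial T)=a_j+a_{j'}+p_j-p_{j'},\qquad\operatorname{vol}(T)\ge\sum_{j\le l<j'}a_l .$$

Define $t(j,j')\triangleq\big(\kappa^{-1}\sum_{l\in J,\ j\le l<j'}a_l\big)^{1/2}$. The definition of $R$ gives

$$t(j,j')\le\max\{\alpha,\ a_j+a_{j'}+p_j-p_{j'}\}. \tag{4}$$

We divide the indices into blocks. Put $m_0=m$. Given $m_i<\infty$, let $m_{i+1}$ be the first $j\in J$ with $j>m_i$ and $4a_j\le t(m_i,j)$. If there is none, put $m_{i+1}=\infty$ and stop. Write $t_i=t(m_i,m_{i+1})$.

For every block except the last, $t_i\ge4a_{m_{i+1}}\ge4\alpha$, so the term $\alpha$ in (4) can be dropped. Summing (4) over the blocks gives

$$\sum_it_i\le\alpha+a_m+p_m+2\sum_{i\ge1}a_{m_i}\le\alpha+a_m+p_m+\tfrac12\sum_it_i .$$

Thus $\sum_it_i\le2(\alpha+a_m+p_m)$.

Let $j_1<\dots<j_k$ be the members of $J$ in $[m_i,m_{i+1})$. Put $\sigma_l=\big(\kappa(a_{j_1}+\dots+a_{j_l})\big)^{1/2}$. Then $\sigma_1\ge\sqrt{\kappa\alpha}\ge1$ and $\sigma_k=\kappa t_i$. For $l<k$, the index $j_{l+1}$ did not close the block, so $4a_{j_{l+1}}>\sigma_l/\kappa$. Hence

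$$\sigma_{l+1}^2>\sigma_l^2+\sigma_l/4\ge(\sigma_l+1/9)^2 .$$

It follows that $k\le9\sigma_k=9\kappa t_i$. Summing over the blocks completes the proof. □

**Theorem 5.2 (Horizon bound).** *If all capacities are at least 1, then*

$$H(r,\epsilon)\le r+\frac{63}{\epsilon}\sum_{k=0}^{\lfloor\log_2U_r\rfloor}R(2^k).$$

*Proof.* Let $r\le n<H(r,\epsilon)$, and take $S$ from Lemma 4.3. For $r\le j\le n$, the number $a_j$ is positive and hence at least 1. Let $k^*=\lfloor\log_2U_r\rfloor$. Sort these indices into classes. Class $k<k^*$ consists of those with $2^k\le a_j<2^{k+1}$, and class $k^*$ consists of those with $a_j\ge2^{k^*}$.

For a nonempty class $k$, apply Lemma 5.1 with $\alpha=2^k$. If $k<k^*$, let $m$ be the first index in the class. If $k=k^*$, let $m=r$. In both cases $a_m<2\alpha$, and Lemma 4.3(a) gives $p_m<2\alpha/\epsilon$. The class therefore has at most

$$18R(\alpha)(3+2/\epsilon)\le63R(\alpha)/\epsilon$$

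members. Summing over the classes bounds $n-r+1$, which proves the theorem. □

## 6 Application to Cayley networks

A *Cayley network* is a Cayley graph of an infinite, finitely generated group, with unit capacities and with each edge directed arbitrarily. Its layers are the spheres about the identity. Let $\Delta$ be its degree, and put $v(s)\triangleq\#B_s$. The symbols $K,K_1,K_2$ denote positive constants that depend only on the graph and on $\lambda$.

We use three published results.

- **Isoperimetry** ([4]; [12, Theorem 6.29]). If $T$ is finite and nonempty, and $s$ is the least radius with $v(s)\ge2\#T$, then $\#T\le2s\,\#\partial T$.
- **Nilpotent growth** [1, 9]. If the group is virtually nilpotent, then $v(s)$ is within constant factors of $s^d$ for $s\geq1$, for some integer $d\ge1$. The case $d=1$ occurs exactly for the virtually cyclic groups, which are those with two ends.
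- **Doubling** [3, Corollary 11.2]. There is an $s_0$ such that, if $v(2s)\le4v(s)$ for some $s\ge s_0$, then the group is virtually nilpotent.

Together, the last two results show that a group that is not virtually cyclic satisfies

$$v(s)/s^2\ge\theta\,v(t)/t^2\qquad\text{for all }s\ge t\ge1, \tag{5}$$

for some $\theta\in(0,1]$.

**Theorem 6.1.** *Let $\mathcal G$ be a Cayley network, and let $0<\lambda<1$.*

*(a) If $\mathcal G$ has two ends, then $E_n(\epsilon,\lambda)$ is bounded away from zero for each sufficiently small $\epsilon$.*

*(b) Otherwise, for all $r\ge1$, $n\geq0$ and $0<\epsilon\le1/2$,*

$$H(r,\epsilon)\le Kr^2/\epsilon,\qquad E_n(\epsilon,\lambda)\le Ke^{-\sqrt{\epsilon n}/K}.$$

*(c) If, in case (b), the group is virtually nilpotent or nonamenable, then*

$$H(r,\epsilon)\le Kr/\epsilon,\qquad E_n(\epsilon,\lambda)\le Ke^{-\epsilon n/K}.$$

*Proof.* (a) Growth is linear, so infinitely many spheres have bounded size. Both ends are therefore isolated and have finite capacity. Apply Proposition 3.4 and Theorem 3.3(b).

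(b) We first show that

$$R(\alpha)\le K_1t\quad\text{whenever } t\ge1\text{ is an integer and }1\le\alpha\le v(t)/t. \tag{6}$$

Let $T$ be finite and nonempty, let $P=\#\partial T$, and let $s$ be as in the isoperimetric inequality. Note that $\operatorname{vol}(T)=\Delta\#T$. If $s\le t$, then

$$\alpha\#T/\max\{\alpha,P\}^2\le\#T/P\le2t .$$

If $s>t$, then (5) gives $2\#T>v(s-1)\ge\theta s^2\alpha/(4t)$. Since $P\ge\#T/(2s)$, we obtain

$$\alpha\#T/P^2\le4\alpha s^2/\#T\le32t/\theta .$$

This proves (6).

Choose $r'\in[r,2r]$ with $\#L_{r'}\le v(2r)/r$, so that $U_{r'}\le\Delta v(2r)/r$. By (5), the integer $t=\lceil4\Delta/\theta\rceil r$ satisfies $v(t)/t\ge U_{r'}$. Thus $R(2^k)\le K_2r$ whenever $2^k\le U_{r'}$. There are $O(r)$ such values of $k$, because $v$ grows at most exponentially. Theorem 5.2 now gives $H(r,\epsilon)\le H(r',\epsilon)\le Kr^2/\epsilon$.

For the error, put $r=\lfloor\sqrt{\epsilon n/K}\rfloor$. Then $E_n(\epsilon,\lambda)\le\lambda^r/(1-\lambda)$. This follows from Lemma 4.2 if $r\ge1$, and is trivial if $r=0$. Enlarging $K$ gives the stated form.

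(c) For growth of degree $d\ge2$, (6) gives $R(\alpha)=O(\alpha^{1/(d-1)})$, and $U_{r'}=O(r^{d-1})$. The sum in Theorem 5.2 is then bounded by a geometric series of order $r$. For a nonamenable group, $\#T/\#\partial T$ is bounded. So $R$ is bounded, and the sum is again $O(r)$. The error bound follows as in (b). □

We now show that these orders cannot be improved in general. The next lemma turns a circulation into a hard instance.

**Lemma 6.2.** *Suppose all capacities equal 1. Let $z$ be a circulation with $|z_e|\le1/2$ for all $e$, and let $S$ be finite. Let $I\subseteq\partial S\cap\mathcal A_r$ be a set of arcs that are directed out of $S$ and satisfy $z_e=-1/2$. Suppose that $z$ carries between $0$ and $\epsilon$ units out of $S$ on each arc of $(\partial S\setminus I)\cap\mathcal A_n$, and that*

$$\delta\triangleq\#I/2-\epsilon\,\#(\partial S\setminus I)>0 .$$

*Then $H(r,\epsilon)>n$ and $E_n(\epsilon,\lambda)\ge\lambda^r\delta/\#I$.*

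*Proof.* On $\partial S\setminus I$, let $w_e=1-\epsilon$ for arcs leaving $S$ and $w_e=\epsilon$ for arcs entering $S$. Let $w_e=1/2$ elsewhere, and put $b=\operatorname{div}w$. Charge $\lambda^r/\#I$ per unit of flow on $I$, and nothing elsewhere. These costs obey the discounted budget.

The flow that equals $w+z$ on $\mathcal A_n$ and zero elsewhere lies in $F_n$. It vanishes on $I$, so $V_n=0$.

If $x\in F$, then $x-w$ has zero net flux out of $S$. It carries at most $\epsilon$ out of $S$ on each arc of $\partial S\setminus I$. Therefore $\sum_{e\in I}x_e\ge\delta$, and $V\ge\lambda^r\delta/\#I$. Lemma 4.2 then excludes $n\ge H(r,\epsilon)$. □

Let $\Lambda$ be the standard Cayley graph of the lamplighter group $\mathbb Z_2\wr\mathbb Z$. Its nodes are pairs $(\sigma,j)$, where $\sigma\subset\mathbb Z$ is the finite set of lit lamps and $j\in\mathbb Z$ is a position. An edge changes $j$ by one or switches the lamp at $j$. In the products below, edges along the first factor $\mathbb Z$ are directed toward smaller values. The other edges are directed arbitrarily.

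**Theorem 6.3 (Sharpness).** *Let $0<\epsilon\le1/10$, $0<\lambda<1$, $r\ge6$ and $n\ge0$.*

*(a) On $\mathbb Z^d=\mathbb Z\times\mathbb Z^{d-1}$ with $d\ge2$,*

$$H(r,\epsilon)\ge r/(K\epsilon),\qquad E_n(\epsilon,\lambda)\ge e^{-K\epsilon n}/K .$$

*(b) On $\mathbb Z\times\Lambda$,*

$$H(r,\epsilon)\ge r^2/(K\epsilon),\qquad E_n(\epsilon,\lambda)\ge e^{-K\sqrt{\epsilon n}}/K .$$

*Proof.* (a) Put $s=\lfloor r/(d-1)\rfloor+1$ and $h=\lfloor s/(8(d-1)\epsilon)\rfloor$. Suppose first that $h\ge1$. Let

$$S=\{1,\dots,h\}\times\{0,\dots,s-1\}^{d-1},$$

and let $I$ consist of the arcs from $S$ to the slice with first coordinate $0$. Then $I\subseteq\mathcal A_r$. Let $z$ send $1/2$ in the increasing direction along each line in the first coordinate that meets $S$.

The sides of $S$ carry no flow, and the arcs at its far face lie outside $\mathcal A_n$ when $n<h$. Also,

$$\#(\partial S\setminus I)=s^{d-1}+2(d-1)s^{d-2}h\le\#I\,\big(1+1/(4\epsilon)\big).$$

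So Lemma 6.2 applies for $n<h$, with $\delta\ge0.15\,\#I$. It gives $H(r,\epsilon)\ge h$, which is the first bound. If $h=0$, then $r/\epsilon$ is bounded, and $H(r,\epsilon)\ge r$ suffices. For the second bound, take $r=6+\lceil8(d-1)^2\epsilon(n+1)\rceil$, which ensures $h>n$.

(b) Put $\nu=\lfloor(1/\epsilon-2)/8\rfloor$ and $\epsilon'=1/(8\nu+2)$. Then $\nu\ge1/(18\epsilon)$ and $\epsilon\le\epsilon'\le1/10$. It suffices to construct instances with slack $\epsilon'$. Put $M=\lfloor r/3\rfloor\ge2$, and define

$$\Lambda_m\triangleq\{(\sigma,j):\sigma\subseteq\{1,\dots,m\},\ 1\le j\le m\}.$$

This set has $m2^m$ nodes, all within distance $3m$ of the identity.

We build a narrowing tube in stages $m=M,M-1,\dots,2$, starting at first coordinate $t=1$. Stage $m$ consists of $(m+1)\nu$ consecutive slices $\{t\}\times\Lambda_m$. Let $S$ be the union of all these slices. Its length is

$$h=\nu\sum_{m=2}^M(m+1)\ge M^2/(36\epsilon).$$

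Let $I$ be the set of arcs from $\{1\}\times\Lambda_M$ to $\{0\}\times\Lambda_M$. Then $I\subseteq\mathcal A_r$.

We next define $z$. Each line $\mathbb Z\times\{k\}$ with $k\in\Lambda_M$ brings $1/2$ from $t=-\infty$. If $k\in\Lambda_m\setminus\Lambda_{m-1}$ with $m\ge2$, the line releases $4\epsilon'/(m+1)$ in each slice of stage $m$. It then leaves $S$ carrying $1/2-4\nu\epsilon'=\epsilon'$, and continues to $t=+\infty$. The two lines through $\Lambda_1$ release nothing.

It remains to route the released flow within each slice of stage $m$. For $\sigma\subseteq\{1,\dots,m-1\}$, consider the path

$$(\sigma,1),\dots,(\sigma,m),\ (\sigma\cup\{m\},m),\dots,(\sigma\cup\{m\},1).$$

These paths partition $\Lambda_m$. Each has $m+1$ nodes outside $\Lambda_{m-1}$, so it receives $4\epsilon'$ in total. Each meets exactly four boundary edges of $\Lambda_m$, at its nodes with position $1$ or $m$. Route $\epsilon'$ along the path to each of these four edges. No edge then carries more than $4\epsilon'\le1/2$.

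Continue each outflow within the slice, with the lamps fixed, along the ray $j\to-\infty$ or $j\to+\infty$. These rays are disjoint and stay outside $\Lambda_m$. We have thus defined a circulation with $|z_e|\le1/2$.

This circulation carries exactly $\epsilon'$ out of $S$ on every arc of $\partial S\setminus I$, with two exceptions. The exceptions are the arcs by which the lines through $\Lambda_1$ leave $S$. They carry $1/2$ each and lie outside $\mathcal A_n$ when $n<h$. The net flux out of $S$ is zero, so $\delta=1-2\epsilon'\ge0.8$. Lemma 6.2 gives

$$H(r,\epsilon)\ge h,\qquad E_n(\epsilon,\lambda)\ge\frac{0.8\,\lambda^r}{M2^M}\quad\text{for }n<h .$$

The first bound follows. For the second, take $r=3M$ with $M=2+\lceil6\sqrt{\epsilon(n+1)}\,\rceil$, which ensures $h>n$. □

## 7 Application to an infinite-horizon distribution problem

Suppose that layer $m$ represents a set of locations in period $m$. Arcs represent inventory, backlogging or shipments. Supplies, demands, costs and capacities may all change with time. We say that the locations *communicate within $\tau$ periods* if, for every $m$, any two nodes of $L_m$ are joined by a path inside $L_m\cup\dots\cup L_{m+\tau-1}$.

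**Proposition 7.1.** *Suppose all capacities are at least 1 and the locations communicate within $\tau$ periods. Then $H(r,\epsilon)\le r+\tau U_r/\epsilon$.*

*Proof.* Let $r\le n<H(r,\epsilon)$, and take $S$ from Lemma 4.3. Consider the indices $m=r+1,\ r+1+\tau,\dots$ that do not exceed $n+1$. There are at least $(n-r+1)/\tau$ of them. Each such $L_m$ meets both $S$ and its complement. So the $\tau$ layers starting at $L_m$ contain an arc counted in $p_r$. These groups of layers are disjoint, which gives $(n-r+1)/\tau\le p_r<U_r/\epsilon$. □

Suppose also that $U_r\le U$ for all $r$, and put $h=\lceil\tau U/\epsilon\rceil$. Lemma 4.2 gives

$$E_n(\epsilon,\lambda)\le\frac{\lambda^{n-h+1}}{1-\lambda}\qquad\text{for }n\ge h .$$

Moreover, a rolling horizon that looks $h$ periods ahead never becomes infeasible. Indeed, suppose the flows already fixed on $\mathcal A_{r-1}$ extend to a member of $F$. Then $F_{r+h}$ contains a flow that agrees with them, and the restriction of any such flow to $\mathcal A_r$ again extends.

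The order $U_r/\epsilon$ is sharp for $\tau=1$. Take two locations with inventory arcs of capacity $\bar u\ge1$. Join them by a shipment arc of capacity $\bar u$ in period $0$ and of capacity $1$ in each later period. Let $S$ consist of the first location in periods $0,\dots,k$, where $k\ge1$.

On each arc of $\partial S$ other than the period-$0$ shipment, choose $w$ to leave room for only $\epsilon u_e$ additional units out of $S$. Put $w_e=u_e/2$ elsewhere. Now add $\bar u/2$ units that come from infinity along the second location, cross in period $0$, and leave along the first.

The resulting flow on $\mathcal A_{k-1}$ is feasible for horizon $k-1$. Its restriction to $\mathcal A_0$ extends only if $\bar u/2\le\epsilon(k+\bar u)$. Hence

$$H(0,\epsilon)\ge\frac{\bar u}{2\epsilon}-\bar u-1,$$

while Proposition 7.1 gives $H(0,\epsilon)\le2\bar u/\epsilon$.

## 8 Extension to infinite hypernetworks

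In the hypernetworks of [13, Section 7], the operator $\operatorname{div}$ is replaced by a matrix $A$ of head and tail gains. Each of its rows and columns has finitely many nonzero entries. Replace $\nabla$ by $A^{\mathsf T}$, keep the capacities positive, and define slack, budgets, circulations and $Q$ as before.

**Theorem 8.1.** *For a layered hypernetwork, the conclusion of Theorem 3.3(a) holds if $Q$ is boundedly closed. Otherwise, the conclusion of Theorem 3.3(b) holds.*

*Proof.* Lemma 2.1 and identity (2) use only the finiteness of the rows and columns of $A$. The proof of Theorem 3.3 uses the graph structure only through Lemma 3.2, which the present hypothesis replaces. □

The description by ends and the exactness of finite lookahead both fail for hypernetworks. Take nodes $0,1,2,\dots$, one per layer, and unit capacities. Let arc $0$ have head $0$ and no tail. For $m\ge1$, let arc $m$ run from $m-1$ to $m$. With unit tail gains and a common head gain $\mu$, the constraints are

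$$x_{m+1}-\mu x_m=b_m,\qquad m\ge0 .$$

Let $\mu=1$. The bounded sequence $A^{\mathsf T}1_{B_k}$ converges componentwise to minus the unit vector of arc $0$. The constant circulation does not annihilate this limit. So uniform convergence fails, although there is only one end.

Let $\mu=2$. The only circulation is zero, so $Q=\ell_1(u)$ by (2), and convergence is uniform. Now take $w_e=1/2$ for all $e$. Then $F=\{w\}$, whereas $F_n$ contains flows with $x_0=1/2\pm2^{-n-2}$. Hence $H(0,\epsilon)=\infty$ for every $\epsilon$.

## References

[1] H Bass. The degree of polynomial growth of finitely generated nilpotent groups. *Proceedings of the London Mathematical Society*, 25:603–614, 1972.

[2] J C Bean and R L Smith. Conditions for the existence of planning horizons. *Mathematics of Operations Research*, 9(3):391–401, 1984.

[3] E Breuillard, B Green, and T Tao. The structure of approximate groups. *Publications Mathématiques de l'IHÉS*, 116:115–221, 2012.

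[4] T Coulhon and L Saloff-Coste. Isopérimétrie pour les groupes et les variétés. *Revista Matemática Iberoamericana*, 9(2):293–314, 1993.

[5] E Csóka and A Pongrácz. Local algorithms for the maximum flow and minimum cut in bounded-degree networks. arXiv:1005.0513.

[6] A Ghate. Duality in countably infinite monotropic programs. *SIAM Journal on Optimization*, 27(3):2010–2033, 2017.

[7] E G Gilbert and K T Tan. Linear systems with state and control constraints: the theory and application of maximal output admissible sets. *IEEE Transactions on Automatic Control*, 36(9):1008–1020, 1991.

[8] A Gournay. Transport problems and reduced $\ell^p$-cohomology in degree one. arXiv:2612.42940.

[9] Y Guivarc'h. Croissance polynomiale et périodes des fonctions harmoniques. *Bulletin de la Société Mathématique de France*, 101:333–379, 1973.

[10] A J Hoffman. Some recent applications of the theory of linear inequalities to extremal combinatorial analysis. *Proceedings of Symposia in Applied Mathematics*, 10:113–127, 1960.

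[11] T Leighton and S Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46(6):787–832, 1999.

[12] R Lyons and Y Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

[13] S Nourollahi and A Ghate. Duality in convex minimum cost flow problems on infinite networks and hypernetworks. *Networks*, 2017.

[14] P Rebeschini and S Tatikonda. Locality in network optimization. arXiv:1509.06246.

[15] C T Ryan and R L Smith. Dual-based methods for solving infinite-horizon nonstationary deterministic dynamic programs. *Mathematical Programming*, 2021.

[16] C T Ryan, R L Smith, and M A Epelman. A simplex method for uncapacitated pure-supply infinite network flow problems. *SIAM Journal on Optimization*, 2018.

[17] I E Schochetman and R L Smith. Finite dimensional approximation in infinite dimensional mathematical programming. *Mathematical Programming*, 54:307–333, 1992.

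[18] T C Sharkey and H E Romeijn. A simplex algorithm for minimum cost network flow problems in infinite networks. *Networks*, 52(1):14–31, 2008.
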